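# On optimal low-rank approximation of non-negative Hankel operators: a geometric-mean law

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For stable linear systems with non-negative impulse response and nuclear Hankel operator, the worst-case error of order reduction under preservation of non-negativity is determined. Let $\gamma_r$ be the geometric mean of the first $r$ tail sums of the Hankel singular values. Then a non-negative model of order at most $400r$ exists whose nuclear-norm error is at most $250\gamma_r$. For every prescribed bound on the tail sums, this is worst-case optimal in the nuclear norm and in $L_1$, up to absolute factors in order and error and a fixed shift of the index. Hence polynomial and exponential convergence survive the constraint, although no order depending only on $r$ guarantees an error proportional to the $r$-th tail sum.**

## I. INTRODUCTION

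The order of a linear system is the rank of its Hankel operator, and the singular values $\sigma_1\ge\sigma_2\ge\dots$ of this operator tell in advance how far the order can be reduced. For example, the $H_\infty$-error of balanced truncation to order $r$ is at most twice the tail sum $\varepsilon_r=\sum_{k>r}\sigma_k$ (cf. [2], [6]).

Many systems are externally positive, i.e. their impulse response, and hence their Hankel operator, is entry-wise non-negative. Standard reduced models can lose this property. Existing methods that retain it need an invariant cone of a particular shape or a stronger form of positivity (see Section VI).

This problem motivated Grussler and Rantzer [10] to study non-negative low-rank approximation of matrices. They derived a convex lower bound on the error, and their experiments suggested that the sign constraint hardly increases it. We ask whether this is true for the Hankel operators from which the question arose: how well can a non-negative system be approximated by non-negative systems of low order, given only its singular values?

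The answer is that the tail sum has to be replaced by the geometric mean
$$\gamma_r=(\varepsilon_0\varepsilon_1\cdots\varepsilon_{r-1})^{1/r}.$$
For every non-negative system with nuclear Hankel operator, order $O(r)$ suffices for an error $O(\gamma_r)$ in the nuclear, $L_1$ and $H_\infty$ norms (see Section IV). The constants do not depend on the original order, the poles, or the numbers of inputs and outputs. For each prescribed bound on the tail sums, we construct scalar systems that give a matching lower bound in the nuclear norm and in $L_1$, up to constants and a fixed index shift. In $H_\infty$ the two bounds differ by a further factor $r$. Both results hold in discrete and in continuous time.

Section V uses them to characterize the convergence rates that are preserved. Section VIII presents the systems behind the lower bound, which come from a Pell equation, and shows that the analogous upper bound in the Frobenius norm is false.

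## II. PRELIMINARIES

Inequalities between real matrices and the absolute value $|X|$ are entry-wise, whereas $\preceq$ is the semi-definite order. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The notation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

A *system of finite order* is a function
$$f(t)=CS_tB\in\mathbb R^{n_y\times n_u},\qquad t>0,$$
where $S_t=e^{At}$ in continuous time and $S_t=A^{\lfloor t\rfloor}$ in discrete time. The matrices $A,B,C$ are real, and $S_t\to0$ as $t\to\infty$. Thus sequences are regarded as step functions. One of the two time domains is fixed throughout.

The Hankel operator $H_f$ is the integral operator on $L_2(0,\infty)$ with kernel $f(s+t)$, or the block matrix $(CA^{i+j}B)_{i,j\ge0}$ on $\ell_2$. Its rank is the minimal state dimension $\operatorname{ord}(f)$. With its singular values $\sigma_k(f)$ we set
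$$\|f\|_*:=\sum_{k\ge1}\sigma_k(f),\qquad \varepsilon_r(f):=\sum_{k>r}\sigma_k(f),\qquad \|f\|_{L_1}:=\int_0^\infty\|f(t)\|\,dt .$$

A realization is *contractive* if $\|S_t\|\le1$ for all $t\ge0$. With the rows $c_i$ of $C$ and the columns $b_j$ of $B$, we then define
$$u_i(t):=\|c_iS_t\|,\qquad v_j(t):=\|S_tb_j\|,\qquad Z(t):=u(t)v(t)^T .$$
We have $S_{s+t}=S_sRS_t$, where $R=I$ in continuous time and $R\in\{I,A\}$ in discrete time. Therefore $u$ and $v$ are non-increasing, and
$$|f(t)|\le Z(t/2).\tag{1}$$

*Lemma 1:* A balanced realization is contractive and fulfils $\int_0^\infty\|u\|^2=\int_0^\infty\|v\|^2=\|f\|_*$.

Contractivity is classical (cf. [17]), and a short proof is given in the appendix. Together with (1), the lemma yields the last two of the following inequalities, while the first two are standard (cf. [7]):
$$\|H_f\|\le\|f\|_{H_\infty}\le\|f\|_{L_1}\le2\|f\|_*,\qquad \|f(t)\|\le2\|f\|_*/t.\tag{2}$$
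Here $\|f\|_{H_\infty}$ refers to the transfer function.

To include infinite order, let $\mathcal N$ be the completion of the systems of finite order in $\|\cdot\|_*$. By (2), its elements are integrable functions, and convergence in $\mathcal N$ implies pointwise convergence. This is known to be the class of all real systems with nuclear Hankel operator (cf. [5], [16]).

*Lemma 2:* For every $f\in\mathcal N$ there is a non-increasing function $Z(t)\ge0$ of rank at most one such that (1) holds and $\int_0^\infty\|Z\|\le2\|f\|_*$.

*Proof:* Write $f=\sum_nf_n$ with terms of finite order and $\sum_n\|f_n\|_*\le2\|f\|_*$. Let $u^{(n)},v^{(n)}$ come from balanced realizations, and set $u_i^2=\sum_n(u_i^{(n)})^2$ and $v_j^2=\sum_n(v_j^{(n)})^2$. The claim follows for $Z=uv^T$ from Lemma 1 and the Cauchy–Schwarz inequality. ■

Let $\phi_T(t):=T^{-1}e^{-t/T}$. A *lag* is a function $W\phi_T$ with $T>0$, $W\ge0$ and $\operatorname{rank}(W)\le1$. Its *weight* is $\|W\|$. The decomposition theorem of Coifman and Rochberg [5] yields majorants made of infinitely many lags. We need to control their number as well as their weight.

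*Lemma 3:* Let $f$ have a contractive realization of dimension $n\ge1$. There is a set $P\subset\{2^k:k\in\mathbb Z\}$ with at most $2n$ elements such that
$$|f(t)|\le7\sum_{\tau\in P}Z(\tau)e^{-t/(12\tau)},\qquad t>0.\tag{3}$$
In particular, every system $f$ of order at most $n$ is bounded in absolute value by a sum of at most $2n$ lags of total weight at most $168\|f\|_*$.

The proof is given in the appendix.

## III. LOW-RANK HANKEL APPROXIMATION

We first consider the problem without a sign constraint.

*Problem 1:* Given $g\in\mathcal N$ and $r\ge0$, minimize $\|g-h\|_*$ over all systems $h$ with $\operatorname{ord}(h)\le r$.

By the Schmidt–Mirsky theorem, the error is at least $\varepsilon_r(g)$. An upper bound follows from the theorem of Adamjan, Arov and Krein [1], which we use in Glover's state-space form (cf. [2], [6]).

*Proposition 1:* For every system $g$ of finite order and $k\ge0$, there is a system $h$ with $\operatorname{ord}(h)\le k$ and $\|H_g-H_h\|=\sigma_{k+1}(g)$.

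The next estimate is a standard consequence (cf. [6], [7]).

*Lemma 4:* For $g\in\mathcal N$ and $j\ge0$, there is $h_j$ with $\operatorname{ord}(h_j)\le2j$ and $\|g-h_j\|_*\le5\varepsilon_j(g)$.

*Proof:* If $g$ has finite order, apply Proposition 1 with $k=2j$. Then $\sigma_i(g-h)\le\sigma_{2j+1}(g)$ for all $i$, and $\sigma_i(g-h)\le\sigma_{i-2j}(g)$ for $i>4j$. Hence
$$\|g-h\|_*\le4j\sigma_{2j+1}(g)+\varepsilon_{2j}(g)\le4\varepsilon_j(g).$$
Otherwise $\varepsilon_j(g)>0$ by Kronecker's theorem, and we apply this estimate to a system of finite order within distance $\varepsilon_j(g)/5$ of $g$. ■

Our subject is the constrained version.

*Problem 2:* Given $g\in\mathcal N$ with $g\ge0$ and $r\ge1$, estimate
$$E_r^+(g):=\inf\{\|g-\hat g\|_*:\ \hat g\ge0,\ \operatorname{ord}(\hat g)\le r\}.$$

Without the Hankel structure this would be easy. Let $X=\sum_k\sigma_kx_ky_k^T\ge0$ be an SVD with truncation $X_r$, and put $\bar x_i^2=\sum_{k>r}\sigma_kx_{ki}^2$ and $\bar y_j^2=\sum_{k>r}\sigma_ky_{kj}^2$. Then $|X-X_r|\le\bar x\bar y^T$. So $X_r+\bar x\bar y^T$ is non-negative, has rank at most $r+1$, and has at most twice the nuclear-norm error of $X_r$. A Hankel operator of rank one, however, acts on a single time scale, while sign violations can occur on arbitrarily many.

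## IV. MAIN RESULT

*Theorem 1:* Let $g\in\mathcal N$, $g\ge0$, $r\ge1$ and $\gamma_r:=\big(\varepsilon_0(g)\cdots\varepsilon_{r-1}(g)\big)^{1/r}$. There is a system $\hat g\ge0$ with
$$\operatorname{ord}(\hat g)\le400r,\qquad\|g-\hat g\|_*\le250\gamma_r .$$
In particular, $\|g-\hat g\|_{H_\infty}\le\|g-\hat g\|_{L_1}\le500\gamma_r$.

To state the converse, call a non-increasing sequence $\eta=(\eta_k)_{k\ge0}$ of positive numbers a *profile*.

*Theorem 2:* There are absolute constants $c>0$ and $N\in\mathbb N$ with the following property. For every profile $\eta$ and $r\ge1$, there is a scalar system $g\ge0$ of order at most $164r$ with $\varepsilon_k(g)\le\eta_k$ for all $k\ge0$, such that every $\hat g\ge0$ of order at most $r$ fulfils
$$\|g-\hat g\|_{L_1}\ge c\,\Gamma,\qquad\|H_g-H_{\hat g}\|\ge c\,\Gamma/r,$$
where $\Gamma:=(\eta_{32}\eta_{33}\cdots\eta_{31+Nr})^{1/(Nr)}$.

Both proofs are in the appendix. For Theorem 1 we add lags to the approximant $h=h_r$ of Lemma 4. Its negative part is bounded both by $|g-h|$ and by $|h|$. Away from $O(r)$ time windows, the second bound is small by Lemma 3. Inside the windows we use the first bound, with one lag for each interval $[q^k,q^{k+1})$. This costs a factor $q$ in the error, and the choice $q=2\gamma_r/\varepsilon_r$ leaves $O(r)$ intervals. Theorem 2 shows that, in the worst case, no other construction does essentially better.

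## V. CONSEQUENCES

### A. Rates of convergence

Let $\mathcal E_r(\eta)$ be the supremum of $E_r^+(g)$ over all non-negative $g\in\mathcal N$ with $\varepsilon_k(g)\le\eta_k$ for all $k$. By (2), the two theorems give
$$\mathcal E_{400r}(\eta)\le250\Big(\prod_{k=0}^{r-1}\eta_k\Big)^{\frac1r},\qquad \mathcal E_r(\eta)\ge\frac c2\Big(\prod_{k=32}^{31+Nr}\eta_k\Big)^{\frac1{Nr}}.\tag{4}$$
This identifies the profiles for which non-negativity costs only constant factors.

*Corollary 1:* For a profile $\eta$, the following are equivalent.

1. There is $m\in\mathbb N$ with $\mathcal E_{mr}(\eta)\le m\eta_r$ for all $r\ge1$.
2. There is $m\in\mathbb N$ with $(\eta_0\cdots\eta_{mr-1})^{1/(mr)}\le m\eta_r$ for all $r\ge1$.

*Proof:* Both properties persist when $m$ is increased. The second implies the first by (4). For the converse, note that $\eta_k\le(\eta_0/\eta_{32})\eta_{32+\lfloor k/33\rfloor}$ for all $k$. By (4), the geometric mean of the first $33Nmr$ terms is therefore at most $(2\eta_0/(c\eta_{32}))\,\mathcal E_{mr}(\eta)$. ■

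*Corollary 2:* Let $g\in\mathcal N$, $g\ge0$ and $\alpha>0$.

1. $E_r^+(g)=O(r^{-\alpha})$ if and only if $\varepsilon_r(g)=O(r^{-\alpha})$.
2. $E_r^+(g)=O(e^{-\beta r^\alpha})$ for some $\beta>0$ if and only if $\varepsilon_r(g)=O(e^{-\beta' r^\alpha})$ for some $\beta'>0$.

*Proof:* One direction follows from $\varepsilon_r\le E_r^+$. For the other, apply Theorem 1, using $(r!)^{1/r}\ge r/e$ in the first case and $\gamma_{2r}\le\sqrt{\varepsilon_0\varepsilon_r}$ in the second. ■

### B. Systems close to a fixed order

The constraint matters most when the tail sums drop abruptly.

*Corollary 3:* Let $s\ge33$ and $R\ge800s$ be integers, and let $0<\delta<1$. With an absolute constant $c'>0$,
$$c'\delta^{\,1-c's/R}\le\sup E_R^+(g)\le250\,\delta^{\,1-800s/R},$$
where the supremum is over all non-negative $g\in\mathcal N$ with $\|g\|_*\le1$ and $\varepsilon_s(g)\le\delta$.

*Proof:* Use (4) with $\eta_k=1$ for $k<s$ and $\eta_k=\delta$ for $k\ge s$. For the upper bound, take $r=\lfloor R/400\rfloor\ge R/800$. For the lower bound, take $r=R$ and use $s-32\ge s/33$. ■

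Without the constraint, order $2s$ gives an error of at most $5\delta$. With it, no fixed order gives an error $O(\delta)$ uniformly over this class.

## VI. OTHER METHODS

We briefly compare Theorem 1 with the main earlier approaches.

### A. Internally positive realizations

Reis and Virnik [18] truncate with respect to diagonal solutions of Lyapunov inequalities and obtain an $H_\infty$-bound in terms of these solutions. Further methods are given in [13], [19]. They preserve non-negativity of the state, which Theorem 1 does not. In return they require an internally positive realization, and their guarantees are not expressed in the Hankel singular values.

### B. Invariant second-order cones

Grussler and Rantzer [9], [11] modify balanced truncation so that it preserves an invariant second-order cone. Their error bound involves generalized singular values. The required cone does not exist for every externally positive system [11].

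### C. Balanced truncation

Ordinary balanced truncation preserves relaxation systems [14]. Grussler, Damm and Sepulchre [8] show that it maps scalar Hankel $k$-positive systems to relaxation systems if the reduced order is at most $k$ and the singular values have a gap there. For systems that are only externally positive, this covers order one.

### D. Convex relaxation

The relaxation of [10], extended to general convex constraints in [12], finds the Frobenius-optimal approximation of a finite matrix when a singular-value gap condition holds. This certifies an individual solution after it has been computed, but it does not bound the error in advance.

## VII. DISCUSSION

For systems of finite order, the proof of Theorem 1 is constructive. It uses Hankel-norm approximations, balanced realizations and finitely many evaluations of $S_t$. It never tests a system for external positivity, which is NP-hard in general (cf. [3], [11]). The constants have not been optimized and are too large to make the construction competitive at small orders.

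If $g\in\mathcal N$ is a probability density, normalizing the approximant at most doubles the $L_1$-error. In continuous time, Theorem 1 thus yields a matrix-exponential density of order at most $400r$ within $L_1$-distance $1000\gamma_r$.

Theorem 2 is a worst-case statement, and its extremal system depends on $r$. Individual systems may admit much better approximations. For the Hankel and $H_\infty$ norms, the factor $r$ between our bounds remains open. It does not affect the type of exponential convergence, but it matters for polynomial rates.

## VIII. EXAMPLES

In this section and in the proof of Theorem 2, a function on $[0,\infty)$ defines a discrete-time system by sampling at the integers. Note that $\|\phi_T\|_*\le2$ for $T\ge1$ in either time domain.

### A. Sign violations on many time scales

Ouaknine and Worrell [15] related the positivity of linear recurrences to Diophantine approximation; see [4] for continuous time. We use this connection with a quadratic irrational, for which both the positions and the depths of the violations can be computed.

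Let $Q\ge5$ be an integer, $D=\sqrt{Q^2-4}$ and $\lambda=(Q+D)/2\in(Q-1,Q)$. The numbers $U_k=(\lambda^k-\lambda^{-k})/D$ fulfil $U_0=0$, $U_1=1$ and
$$U_{k+1}=QU_k-U_{k-1}=\lambda U_k+\lambda^{-k}.\tag{5}$$
In particular, they are integers. Define
$$p_0(t)=D^2t\left(\frac{D^2t^2\sin^2(\pi\lambda t)}{\pi^2}-1\right),\qquad p(t)=p_0(t)+Q^{10}(1+t)^7\sin^2(\pi t).$$

*Lemma 5:* Let $K\ge1$ and $b(t)=p(t)e^{-t/U_K}$.

1. $b+32\sum_{k=1}^K\phi_{U_k}\ge0$ on $[0,\infty)$.
2. $U_kb(U_k)\le-1/6$ for $1\le k\le K$.
3. For every integer $M\ge1$, the system $M^{-1}b(t/M)$ has order at most $32$ and nuclear norm at most $Q^{aK}$, where $a\ge1$ is an absolute constant.

Thus a system of order at most $32$ can violate the constraint on $K$ separated time scales, by about the same weight on each. The proof is in the appendix.

### B. The Frobenius norm

One may ask whether Theorem 1 holds in the norm used in [10], with $\varepsilon_k$ replaced by $\varepsilon_k^F=(\sum_{j>k}\sigma_j^2)^{1/2}$. It does not.

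*Proposition 2:* In discrete time, fix $r\ge16$ and any order $R$. The ratio
$$\inf_{\hat g\ge0,\ \operatorname{ord}(\hat g)\le R}\|H_g-H_{\hat g}\|_F\Big/\big(\varepsilon_0^F(g)\cdots\varepsilon_{r-1}^F(g)\big)^{1/r}$$
is unbounded over scalar systems $g\ge0$ of finite order.

*Proof:* For a large integer $M$ and $t=0,1,\dots$, let
$$h(t)=\big(1-\cos(2\pi t/M)-M^{-2}\big)\phi_M(t),\qquad g=\max\{h,0\}.$$
Then $g-h$ equals $M^{-2}\phi_M$ on the multiples of $M$ and vanishes elsewhere, so $g$ has finite order. From $\|H_f\|_F^2=\sum_t(t+1)f(t)^2$ we obtain $\|H_g\|_F\lesssim1$ and $\|H_{g-h}\|_F\lesssim M^{-5/2}$. Since $\operatorname{ord}(h)\le3$, the denominator is $O(M^{-\frac52(1-3/r)})=o(M^{-2})$.

On the other hand, $(\hat g-h)(M)\ge M^{-3}/e$. By (2), $\|\hat g-h\|_*\ge M^{-2}/6$. The numerator is therefore at least $M^{-2}/(6\sqrt{R+3})-O(M^{-5/2})$. ■

## IX. CONCLUSION

For systems with nuclear Hankel operator, preserving non-negativity replaces the tail sum of the singular values by the geometric mean of the preceding tail sums. Up to constant factors and an index shift, this describes the worst case in the nuclear norm and in $L_1$ for every profile. In this sense, the observation of [10] that non-negativity is inexpensive carries over to Hankel operators with regularly decaying singular values, and it can fail after an abrupt drop.

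## X. APPENDIX

### A. Proof of Lemmas 1 and 3

*Proof* **(Lemma 1)**: Both Gramians of a balanced realization equal a matrix $\Sigma\succ0$ with $\operatorname{trace}(\Sigma)=\|f\|_*$. Taking their traces gives the two integrals. Moreover, $S_t^T\Sigma S_t\preceq\Sigma$ and $S_t\Sigma S_t^T\preceq\Sigma$. Hence $X=\Sigma^{1/2}S_t\Sigma^{-1/2}$ and $Y=\Sigma^{1/2}S_t^T\Sigma^{-1/2}$ are contractions. Since $S_t^TS_t$ is similar to $YX$, its spectral radius is at most one. ■

*Proof* **(Lemma 3)**: The function $\kappa(t)=\|S_t\|_F^2$ is non-increasing from $n$ to $0$. Set $S_\infty=0$. For $0\le t_0\le t_1\le\infty$, the matrix $S_{t_0}^TS_{t_0}-S_{t_1}^TS_{t_1}$ is positive semi-definite with trace $\kappa(t_0)-\kappa(t_1)$. Since the $S_t$ are commuting contractions, every vector $x$ and $s\ge0$ fulfil
$$\|S_{s+t_0}x\|^2\le\|S_{t_0}S_sx\|^2\le\|S_{t_1}x\|^2+\big(\kappa(t_0)-\kappa(t_1)\big)\|S_sx\|^2 .$$
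The same holds for the transposes. Let $z$ be any entry of $u$ or $v$, and suppose that $\kappa(t_0)-\kappa(t_1)\le1/2$. Then $z(s+t_0)^2\le z(s)^2/2+z(t_1)^2$, and iteration gives
$$z(s+jt_0)\le2^{-j/2}z(s)+\sqrt2\,z(t_1),\qquad j=0,1,\dots\tag{6}$$

The integer $\ell(t)=\max\{1,\lceil2\kappa(t)\rceil\}$ is non-increasing, equals $2n$ near zero, and equals $1$ for large $t$. Let $P=\{\tau_1<\dots<\tau_L\}$ consist of those $2^k$ for which $\ell(2^k)>\ell(2^{k+1})$. Then $1\le L<2n$. Put $\tau_{L+1}=\infty$. On $[0,\tau_1]$ and on each $[2\tau_i,\tau_{i+1}]$, the function $\ell$ is constant, so $\kappa$ drops by at most $1/2$.

For $t\le\tau_1$, use (6) with $s=t$, $t_0=0$, $t_1=\tau_1$ and $j\to\infty$. This gives $Z(t)\le2Z(\tau_1)$.

For $\tau_i\le t<\tau_{i+1}$, use (6) with $s=\tau_i$, $t_0=2\tau_i$, $t_1=\tau_{i+1}$ and
$$j=\left\lfloor\frac{t-\tau_i}{2\tau_i}\right\rfloor\ge\frac t{2\tau_i}-\frac32 .$$
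Multiplying the resulting bounds on $u$ and $v$, and using monotonicity in the mixed terms, gives
$$Z(t)\le(1+2\sqrt2)2^{-j/2}Z(\tau_i)+2Z(\tau_{i+1})\le7e^{-t/(6\tau_i)}Z(\tau_i)+2Z(\tau_{i+1}).$$
Since $2\le7e^{-1/6}$, in both cases $Z(t)\le7\sum_{\tau\in P}Z(\tau)e^{-t/(6\tau)}$. Now (3) follows from (1).

The terms of (3) are the lags $84\tau Z(\tau)\phi_{12\tau}$. For a balanced realization,
$$\sum_{k\in\mathbb Z}2^k\|Z(2^k)\|\le2\int_0^\infty\|Z\|\le2\|f\|_*,$$
which proves the last assertion. ■

### B. Proof of Theorem 1

Write $\varepsilon_k=\varepsilon_k(g)$. If $\varepsilon_r=0$, take $\hat g=g$. Otherwise, let $h_j$ be given by Lemma 4, and set
$$h=h_r,\qquad q=2\gamma_r/\varepsilon_r\ge2,\qquad I_k=[q^k,q^{k+1}),\quad k\in\mathbb Z .$$

*Step 1: one lag for each interval.* Apply Lemma 2 to $g-h$, so that $\int\|Z\|\le10\varepsilon_r$. Since $g\ge0$, for $t\in I_k$ we have
$$-h(t)\le Z(q^k/2)\le3q^{k+1}Z(q^k/2)\,\phi_{q^{k+1}}(t).\tag{7}$$
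The interval $[q^{k-1}/2,q^k/2]$ has length at least $q^k/4$. Hence $\sum_kq^k\|Z(q^k/2)\|\le40\varepsilon_r$, and the lags in (7) have total weight at most $120q\varepsilon_r=240\gamma_r$.

*Step 2: a bound outside a set of windows.* Let $j_l=\lfloor r2^{-l}\rfloor$. In what follows, $l\ge0$ ranges over the indices with $j_l\ge1$, so that $\sum_lj_l\le2r$. Since $h_0=0$,
$$h=\sum_l(h_{j_l}-h_{j_{l+1}}).$$
The $l$-th term has order at most $3j_l$ and nuclear norm at most $10\varepsilon_{j_{l+1}}$. By Lemma 3, it is bounded in absolute value by a sum of at most $6j_l$ lags of total weight at most $1680\varepsilon_{j_{l+1}}$. To each of these lags $W\phi_T$ assign the window
$$[T/\theta_l,\ T\theta_l],\qquad\theta_l=2^{l+12}\varepsilon_{j_{l+1}}/\varepsilon_r .$$
Outside its window,
$$\phi_T\le\theta_l^{-1}\big(3\phi_{T/\theta_l}+2\phi_{2T}\big).$$
Indeed, to the left of the window we have $\phi_T\le1/T$ and $\phi_{T/\theta_l}\ge\theta_l/(eT)$. To the right, $\phi_T\le2e^{-\theta_l/2}\phi_{2T}$ and $e^{-\theta_l/2}\le1/\theta_l$.

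Consequently, outside the union of all windows, $|h|$ is bounded by a sum of at most $24r$ lags. Their total weight is at most
$$\sum_l5\cdot1680\cdot2^{-l-12}\varepsilon_r\le5\varepsilon_r .$$

*Step 3: counting intervals.* A window with index $l$ meets at most $2+2\log_2\theta_l/\log_2q$ of the intervals $I_k$. Let $x_k=\log_2(\varepsilon_k/\varepsilon_r)$ for $0\le k\le r$. This sequence is non-increasing, and $x_r=0$. If $j_{l+1}\le k$, then $j_l\le2k+1$, so the sum of all such $j_l$ is at most $4(k+1)$. Therefore
$$\sum_lj_lx_{j_{l+1}}=\sum_{k=0}^{r-1}(x_k-x_{k+1})\sum_{l:\,j_{l+1}\le k}j_l\le4\sum_{k=0}^{r-1}x_k=4r(\log_2q-1).$$
Also $\sum_lj_l(l+12)\le26r$. Together these give $\sum_lj_l\log_2\theta_l\le26r\log_2q$. The number of intervals $I_k$ that meet a window is thus at most
$$\sum_l6j_l\Big(2+\frac{2\log_2\theta_l}{\log_2q}\Big)\le24r+312r=336r .$$

*Step 4: the reduced system.* Let $\psi$ be the sum of the lags (7) for these intervals and of the at most $24r$ lags from Step 2. Then $h+\psi\ge0$ on $(0,\infty)$, and $\psi$ consists of at most $360r$ lags of total weight at most $245\gamma_r$.

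In continuous time, $W\phi_T$ has order at most one and nuclear norm $\|W\|/2$. In discrete time, we replace $\psi$ by its averages over the intervals $[i,i+1)$. This preserves $h+\psi\ge0$, because $h$ is constant on them. Each lag becomes $W(1-\rho)\rho^{\lfloor t\rfloor}$ with $\rho=e^{-1/T}$, which has order at most one and nuclear norm $\|W\|/(1+\rho)$.

In both cases, $\hat g=h+\psi$ is non-negative, has order at most $362r$, and fulfils $\|g-\hat g\|_*\le5\varepsilon_r+245\gamma_r\le250\gamma_r$. The remaining assertions follow from (2). ■

### C. Proof of Lemma 5

*The integers $U_k$.* Let $t=U_k$ with $k\ge1$, and put $x=\lambda^{-k}\le1/4$. Then $Dt=(1-x^2)/x$, and $\sin^2(\pi\lambda t)=\sin^2(\pi x)$ by (5). Hence
$$-tp_0(t)=\frac{(1-x^2)^2}{x^2}\left(1-(1-x^2)^2\frac{\sin^2(\pi x)}{\pi^2x^2}\right).$$
Since $1-\pi^2x^2/3\le\sin^2(\pi x)/(\pi x)^2\le1$, the last factor lies between $x^2$ and $6x^2$. Thus
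$$1/2\le-U_kp_0(U_k)\le6 .\tag{8}$$
Because $p=p_0$ at the integers and $2e<6$, this proves the second assertion.

*The other integers.* We first show that integers $y>t\ge1$ with
$$\nu:=y^2-Qyt+t^2=\pm1$$
fulfil $(y,t)=(U_{k+1},U_k)$ for some $k\ge1$. Let $t'=Qt-y$. From $yt'=t^2-\nu$ we get $0\le t'\le(t^2+1)/(t+1)\le t$. Equality $t'=t$ would force $t=1$, $y=2$ and $Q=3$, so $t'<t$. If $t'=0$, then $(y,t)=(Q,1)=(U_2,U_1)$. Otherwise the pair $(t,t')$ has the same value $\nu$, and the claim follows from (5) by induction.

Now let $t\ge1$ be an integer different from all $U_k$. Let $y$ be the integer nearest to $\lambda t$, and put $\delta=y-\lambda t$. Then $\nu=\delta(\delta+Dt)$ is non-zero, because $\lambda$ is irrational. By the above, $|\nu|\ge2$, and so $Dt|\delta|\ge7/4$. Using $|\sin(\pi\delta)|\ge2|\delta|$, we obtain
$$p_0(t)\ge D^2\Big(\frac{49}{4\pi^2}-1\Big)>1.\tag{9}$$

*Real arguments.* Let $t\ge0$, let $n$ be a nearest integer, and put $\xi=|t-n|$. Differentiation gives $|p_0'(s)|\le Q^5(1+s)^3$, which is at most $4Q^5(1+t)^3$ for $s$ between $t$ and $n$. Hence
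$$p(t)\ge p_0(n)-4Q^5(1+t)^3\xi+4Q^{10}(1+t)^7\xi^2\ge p_0(n)-\frac1{1+t}.$$
By (9), $b(t)\ge0$ unless $n$ is one of the $U_k$. The remaining cases are as follows, where we use (8) for $k\ge1$.

- If $n=0$, then $b(t)\ge-1\ge-32\phi_{U_1}(t)$.
- If $n=U_k$ with $1\le k\le K$, then $t\le3U_k/2$ and $b(t)\ge-7/U_k\ge-32\phi_{U_k}(t)$.
- If $n=U_k$ with $k>K$, then $b(t)\ge-7e^{-t/U_K}/U_k\ge-7\phi_{U_K}(t)$.

This proves the first assertion.

*Order and norm.* Let $\alpha=1/U_K\le1$. The function $b$ is a linear combination of terms $t^je^{-\mu t}$, where $j\le7$ for $\mu\in\{\alpha,\alpha\pm2\pi i\}$ and $j\le3$ for $\mu=\alpha\pm2\pi i\lambda$. This gives order at most $24+8=32$, also after scaling and sampling. The absolute values of the coefficients sum to $O(Q^{10})$.

By Cauchy's formula, $t^je^{-\mu t}$ is an average of multiples of $e^{-\mu't}$ over the circle $|\mu'-\mu|=\alpha/2$, with factors of modulus $j!(2/\alpha)^j$. The complex Hankel operator of $M^{-1}e^{-\mu't/M}$ has rank one. Its norm is at most $1/\alpha$ in continuous time, and at most $1/(M(1-e^{-\alpha/M}))\le2/\alpha$ in discrete time. The nuclear norm is therefore $O(Q^{10}U_K^8)$. Since $U_K\le Q^{K-1}$, the third assertion follows. ■

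### D. Proof of Theorem 2

We first show that a system of low order with peaks on many separated time scales has a large $L_1$-norm.

*Lemma 6:* Let $f$ be a scalar system of order at most $n$, where $n\ge1$. Let $K\ge4n$, $\lambda\ge4$ and $0<t_1<\dots<t_K$ with $t_{k+1}\ge\lambda t_k$. If $t_k|f(t_k)|\ge1$ for all $k$, then $\|f\|_{L_1}\gtrsim K\sqrt\lambda$.

*Proof:* Choose a minimal realization whose observability Gramian is the identity. Then
$$S_t^TS_t=\int_{t'}^\infty S_s^TC^TCS_s\,ds\preceq I,$$
where $t'=t$ in continuous time and $t'=\lfloor t\rfloor$ in discrete time. So the realization is contractive, $\int u^2\le n$, and $v(t)^2=\int_{t'}^\infty f^2$. In both time domains, this implies $v(2^k)^2\le2\int_{2^k}^\infty f^2$ for all $k\in\mathbb Z$. Define
$$w_k=2^kZ(2^k),\qquad\nu_k=2^ku(2^k)^2,\qquad m_k=\int_{2^k}^{2^{k+1}}|f| .$$
Then $\sum\nu_k\le2n$ and $\sum m_k=\|f\|_{L_1}$. By (1), $|f|\le2^{1-j}w_{j-1}$ on $[2^j,2^{j+1}]$. Therefore
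$$w_k^2=\nu_k2^kv(2^k)^2\le4\nu_k\sum_{i\ge0}2^{-i}w_{k+i-1}m_{k+i}.$$
The sum $\Omega=\sum_kw_k^{1/2}$ is finite, since $Z$ is bounded and decays exponentially. Take fourth roots, sum over $k$, and apply Hölder's inequality with exponents $4,2,4$. This gives
$$\Omega\le\sqrt2\sum_{i\ge0}2^{-i/4}\,(2n)^{1/4}\,\Omega^{1/2}\,\|f\|_{L_1}^{1/4},$$
and hence
$$\Omega^2\lesssim n\|f\|_{L_1}.\tag{10}$$

Since $xe^{-x/12}\lesssim\min\{x,1/x\}$, Lemma 3 applied to the same realization yields
$$(t|f(t)|)^{1/2}\lesssim\sum_{\tau\in P}(\tau Z(\tau))^{1/2}\min\{t/\tau,\tau/t\}^{1/2}.\tag{11}$$
Each interval $(\tau/\sqrt\lambda,\tau\sqrt\lambda)$ with $\tau\in P$ contains at most one $t_k$. So at least $K-2n\ge K/2$ of the points lie in none of these intervals. For fixed $\tau$, the sum of $\min\{t_k/\tau,\tau/t_k\}^{1/2}$ over those points is bounded by two geometric series, and is at most $4\lambda^{-1/4}$. Summing (11) over them gives $K\lesssim\lambda^{-1/4}\Omega$. By (10),
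$$\|f\|_{L_1}\gtrsim K^2\sqrt\lambda/n\ge K\sqrt\lambda .\qquad■$$

*Proof* **(Theorem 2)**: With $a$ from Lemma 5, fix an integer $N\ge2\cdot133\cdot164\,a$, and set
$$n=164r,\qquad\Lambda=\sum_{j=1}^r\log\frac{\eta_{32j}}{\eta_n},\qquad Q=\Big\lfloor\exp\frac\Lambda{133ar}\Big\rfloor\ge1 .$$
Split the indices $32,\dots,31+n$ into $r$ consecutive groups of length $164$. The $j$-th group starts at an index of at least $32j$, and $\eta_k\le\eta_n$ for all indices beyond the last group. Hence $\sum_{k=32}^{31+Nr}\log(\eta_k/\eta_n)\le164\Lambda$, which gives $\Gamma\le\eta_n\sqrt{2Q}$.

It therefore suffices to construct $g\ge0$ of order at most $n$, with $\varepsilon_k(g)\le\eta_k$ for $k<n$, such that
$$\|g-\hat g\|_{L_1}\gtrsim\eta_n\sqrt Q\tag{12}$$
for every $\hat g\ge0$ of order at most $r$. The tail sums with $k\ge n$ then vanish. The bound in the Hankel norm follows from $\|g-\hat g\|_{L_1}\le2\cdot165r\,\|H_{g-\hat g}\|$. Let $Q_0\ge5$ be a sufficiently large absolute constant.

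*Case 1: $Q\ge Q_0$.* Let $K=132r$. By the choice of $Q$,
$$\sum_{j=1}^r\left\lfloor\frac{\log(\eta_{32j}/\eta_n)}{a\log Q}\right\rfloor\ge133r-r=K .$$
So there are integers $K_j\ge0$ with sum $K$ and $Q^{aK_j}\le\eta_{32j}/\eta_n$. Let $b_j$ be the function of Lemma 5 with parameter $K_j$, where $b_j=0$ if $K_j=0$. For positive integers $M_1<\dots<M_r$, define
$$h(t)=\sum_{j=1}^rM_j^{-1}b_j(t/M_j),\qquad\psi=32\sum_{j=1}^r\sum_{k=1}^{K_j}\phi_{M_jU_k},\qquad g=d(h+\psi),$$
where $d=\eta_n/(128K)$. By Lemma 5, $g\ge0$ and $\operatorname{ord}(g)\le32r+K=n$.

We have $\|\psi\|_*\le64K$, so $d\|\psi\|_*\le\eta_n/2$. The $j$-th term of $dh$ has nuclear norm at most $\eta_{32j}/(2r)$. For $k<n$, the terms with $32j\le k$ together have order at most $k$. Using their sum as an approximation of $g$ gives
$$\varepsilon_k(g)\le\eta_k/2+\eta_n/2\le\eta_k .$$

Note that $sb_j(s)\to0$ both as $s\to0$ and as $s\to\infty$. By (5) and Lemma 5, we can therefore choose the ratios $M_{j+1}/M_j$ so large that the $K$ integers $M_jU_k$, $1\le k\le K_j$, have consecutive ratios of at least $\lambda$, and $th(t)\le-1/7$ at each of them.

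If $\hat g\ge0$ has order at most $r$, then $f=7(\hat g/d-h)$ has order at most $33r=K/4$, and $tf(t)\ge1$ at these $K$ points. Lemma 6 and (2) give, with an absolute constant $c_1>0$,
$$\|g-\hat g\|_{L_1}\ge d\big(\|f\|_{L_1}/7-\|\psi\|_{L_1}\big)\ge dK\big(c_1\sqrt\lambda-128\big).$$
Since $\lambda>Q-1$, this proves (12) if $Q_0$ is large enough.

*Case 2: $Q<Q_0$.* It suffices to obtain an error $\gtrsim\eta_n$. For a large integer $M$, let
$$g=d\sum_{k=1}^{8r}\phi_{M^k},\qquad d=\frac{\eta_n}{16r}.$$
Then $g\ge0$, $\operatorname{ord}(g)\le8r$ and $\|g\|_*\le\eta_n$. On $[M^k,2M^k)$ we have $g\ge d/(8M^k)$.

Suppose that $\operatorname{ord}(\hat g)\le r$ and $\|g-\hat g\|_{L_1}\le dr/4$. Each of these intervals on which $\hat g<d/(16M^k)$ throughout contributes at least $d/16$ to the error. Hence at least $4r$ of them contain a point with $t\hat g(t)\ge d/16$. These points have consecutive ratios of at least $M/2$, so Lemma 6 gives $\|\hat g\|_{L_1}\gtrsim dr\sqrt M$. For large $M$, this contradicts $\|\hat g\|_{L_1}\le2\eta_n+dr/4\le33dr$.

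Thus $\|g-\hat g\|_{L_1}>dr/4=\eta_n/64$, and (12) holds in this case as well. ■
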